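# FINITE CAPACITY UNDER INFINITE VARIANCE: A SHARP TAIL THRESHOLD FOR LOCALLY OPTIMAL CODEBOOKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Relative losses make $k$-means meaningful under a first moment, and fast rates are known near a locally optimal codebook even when the variance is infinite. We ask how many centers such a codebook can have. For a density $f$ on $\mathbb R^d$, consider the local tail index
$$\tau(x)=-d-\langle x,\nabla\log f(x)\rangle .$$
If $f$ is regular and $\tau(x)\le 2+O(1/|x|)$, we prove that the number of centers is bounded: for all large $k$, the relative risk has no local minimizer. The threshold is sharp, because $|x|(\tau(x)-2)\to\infty$ guarantees a global minimizer for every $k$.

These results classify all finite Student-$t$ mixtures with a mean. The number of centers is bounded exactly when the smallest degree of freedom is below two, or equals two and no component has degrees of freedom in $(2,3)$. For the symmetric two-component family on the line with $1<\nu<2$, the largest locally optimal codebook has order $(a/s)^{(2-\nu)/3}$ centers, where $a/s$ is the separation-to-scale ratio.

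## 1 INTRODUCTION

A density with finite variance has an optimal codebook of every size. Without a second moment, every codebook has infinite distortion, but differences of distortions remain finite if the mean exists. Anonymous (2027) uses these differences to prove fast learning rates near a codebook at which the relative risk grows quadratically. That theory is stated for any number $k$ of centers, and its hypotheses are verified for a two-center codebook of a separated Student-$t$ mixture. We study the question this leaves: *how large can a locally optimal codebook be when the variance is infinite?*

Let $K(P)$ be the supremum of the sizes of locally optimal codebooks for a law $P$. We call it the *capacity* of $P$. For every finite mixture of Student-$t_\nu$ laws with $\nu>1$, in every dimension, we show that
$$K(P)<\infty\quad\Longleftrightarrow\quad \mathbb E|X|^2=\infty. \tag{1.1}$$
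Thus the local fast-rate theory applies to only finitely many values of $k$ in each of these infinite-variance models.

**Why local optima?** When $\nu<2$, a center at distance $r$ lowers the relative risk by order $r^{2-\nu}$, so no global minimizer exists for $k\ge2$. This does not exclude local minimizers, as the two-center example shows. We must exclude every large arrangement of centers, including those that stay in a bounded region.

**Geometric picture.** Heavy tails pull the outer centers outward, and the centroid condition can hold only if the tail is quantized coarsely. Local optimality, in turn, prevents an arbitrarily fine region from lying next to a coarse one. The tail therefore limits the resolution everywhere, even near the mode.

**Contributions.** The paper has three main results.

1. Capacity is finite whenever $\tau(x)\le2+O(1/|x|)$ and the density is regular (Theorem 3.1). No symmetry is assumed.
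2. The correction $1/|x|$ cannot be enlarged (Theorem 3.2). This yields a classification of Student mixtures with arbitrary degrees of freedom (Corollary 5.1).
3. On the line, for $1<\nu<2$, we determine the order of the capacity of the two-component model of Anonymous (2027) (Theorem 5.2).

## 2 Relative Quantization and Codebook Capacity

Let $X\sim P$ on $\mathbb R^d$ with $\mathbb E|X|<\infty$. A codebook is a nonempty finite set $C$ of centers. Write
$$\ell_C(x)=\min_{c\in C}|x-c|^2,\qquad \mathcal R(C)=\mathbb E\big[\ell_C(X)-|X|^2\big].$$
Let $V_c$ be the Voronoi cell of $c$, and let $Y(x)$ be a center nearest to $x$. The codebook is *centroidal* if $\mathbb E[(X-c)\mathbf 1_{V_c}]=0$ for every $c\in C$. Balls $B(x,r)$ are closed.

**Definition 2.1 (Capacity).** A codebook of size $k$ is *locally optimal* if its tuple of centers is a local minimizer of $\mathcal R$ on $(\mathbb R^d)^k$. The *capacity* $K(P)$ is the supremum of the sizes of locally optimal codebooks.

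The mean is optimal for $k=1$, so $K(P)\ge1$. If $P$ has a positive density, a tuple with a repeated center is never a local minimizer, since moving the duplicate lowers the risk.

**Assumption 2.2 (Regular heavy tail).** $P$ has a positive $C^1$ density $f$, and for some $\Lambda\ge1$ and $\tau_0>1$,
$$|\nabla\log f(x)|\le\frac{\Lambda}{1+|x|}\quad(x\in\mathbb R^d),\qquad \tau_0\le\tau(x)\le2+\frac{\Lambda}{|x|}\quad(|x|\ge\Lambda). \tag{2.1}$$

**Interpretation.** A tail proportional to $|x|^{-d-\nu}$ has $\tau=\nu$. In general, with $F(x)=|x|^{d+2}f(x)$,
$$t\,\partial_t\log F(t\theta)=2-\tau(t\theta),\qquad |\theta|=1. \tag{2.2}$$
The lower bound on $\tau$ therefore gives a finite mean, and the upper bound gives infinite variance. Moving the origin changes $\tau$ by $O(1/|x|)$, so the assumption is translation invariant up to its constants.

## 3 A Sharp Tail Threshold

**Theorem 3.1 (Finite capacity).** *Under Assumption 2.2, $K(P)$ is at most a finite constant depending only on $d$, $\Lambda$ and $\tau_0$.*

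**Proof idea.** The estimates of Section 4 show that each center $z$ is at distance at least $\varepsilon(1+|z|)$ from all the others. They also show that the distant centers in a narrow cone all lie in one annulus $\{r/2\le|x|\le r\}$. A packing argument then bounds the number of centers. Only perturbations of one center at a time are used. The details are in Appendices A and B.

**Theorem 3.2 (Matching existence theorem).** *Let $P$ have a positive $C^1$ density with $|x|(\tau(x)-2)\to+\infty$ as $|x|\to\infty$. For every $k$, the relative risk attains its infimum over $(\mathbb R^d)^k$ at a tuple of distinct centers. In particular, $K(P)=\infty$.*

**Proof idea.** A center escaping to infinity gains at most a constant $g_*$ in the limit. A center at a large finite distance $r$ loses $O(1/r)$ through competition with the other centers. The hypothesis makes its advantage over $g_*$ exceed this loss, so escape is never optimal. See Appendix C.

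Theorem 5.4 of Anonymous (2027) concerns codebooks in $B(0,\rho)$. It gives local quadratic growth at a centroidal codebook with null cell boundaries whose weighted margin constant $A_{\rm V}$ and smallest cell mass $p_{\min}$ satisfy $16A_{\rm V}<p_{\min}$.

**Corollary 3.3 (Bounded codebooks).** *Suppose Assumption 2.2 holds, $k>K(P)$ and $\rho>0$. Every local minimizer of $\mathcal R$ on $B(0,\rho)^k$ has a center of norm $\rho$, and no codebook of size $k$ satisfies the hypotheses of that theorem.*

*Proof.* An interior local minimizer would be locally optimal. For the second claim, replacing $\rho$ by $(1+\epsilon)\rho$ multiplies a valid margin constant by at most $(1+\epsilon)^2$. For small $\epsilon$ the hypotheses would persist and give an interior local minimizer. $\square$

**Stationarity is not enough.** Let $f$ be rotationally symmetric, with $d\ge2$. Divide space into $k\ge2$ congruent wedges around $\{x_1=x_2=0\}$. Their centroids are equally spaced on a circle and have the wedges as Voronoi cells. Centroidal codebooks of every size therefore exist.

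**Moments are not enough.** Fix $1<\nu<2$ and put masses proportional to $N^{-\nu j}$ at the points $N^j$, $j\ge1$. The variance is infinite. For large $N$, the conditional mean $m=\mathbb E[X\mid X\ge N^k]$ is at most $\frac32N^k$. Then $\{N,\dots,N^{k-1},m\}$ is centroidal, and small perturbations change no assignment. It is locally optimal for every $k$.

## 4 Local Geometry and Tail Balance

In this section Assumption 2.2 holds, and $C$ is locally optimal with at least two centers. We also assume $0\in C$, which Appendix B arranges by a bounded translation. All constants depend only on $d,\Lambda,\tau_0$. Put
$$\omega(z)=1+|z|,\qquad \delta(z)=\operatorname{dist}(z,C\setminus\{z\}).$$

**Lemma 4.1 (Small cells are round).** *$C$ is centroidal. There is a constant $\kappa\ge6$ such that $V_z\subseteq B(z,\kappa\delta(z))$ whenever $z\in C$ and $\delta(z)\le\omega(z)/(2\kappa)$.*

The remaining estimates compare the two functions
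$$h(x)=|x|^2-\ell_C(x)=\max_{c\in C}\big(2\langle x,c\rangle-|c|^2\big),\qquad w(x)=|Y(x)|^2 .$$
The function $h$ is convex. Since $0\in C$, we have $0\le h(x)\le|x|^2$ and $|Y(x)|\le2|x|$. Moreover $h-w=2\langle x-Y,Y\rangle$, so
$$\langle x,\nabla h\rangle=h+w\ \text{ a.e.},\qquad \int_{V_c}(h-w)f=0\quad(c\in C). \tag{4.1}$$

**Lemma 4.2 (Monotonicity formula).** *Define*
$$M(t)=\int(t-h)_+f,\qquad D(t)=\int|h-w|\,\mathbf 1\{\min(h,w)<t\le\max(h,w)\}\,f .$$
*If $t>0$ and $\{h<t\}$ is bounded, then*
$$2tM'(t)-(d+2)M(t)=-D(t)+\int(t-h)_+\langle x,\nabla f\rangle. \tag{4.2}$$
*This uses only the centroid condition, and any center may serve as the origin.*

Where $f$ is constant, (4.2) says that $t^{-1-d/2}M(t)$ is nonincreasing. Summing its decrease over scales gives the next result.

**Proposition 4.3 (Small cells propagate).** *There is a constant $\eta\in(0,1/100)$ such that, if $z\in C$ and $\delta(z)<\eta\omega(z)$, then*
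$$\sup_{x\in B(z,\eta\omega(z))}\operatorname{dist}(x,C)\lesssim\omega(z)\Big(\log\frac{\eta\omega(z)}{\delta(z)}\Big)^{-1/(d+2)}. \tag{4.3}$$

The upper bound on $\tau$ enters through one further estimate. For a unit vector $\theta$, let
$$b_r(\theta)=\inf\{t>0:|Y(t\theta)|\ge r\}\in[r/2,\infty].$$

**Proposition 4.4 (Tail balance).** *The function $|Y|$ is nondecreasing along rays from the origin. For $r\ge2\Lambda$,*
$$\int_{\{\theta:\ b_r(\theta)\le2r\}}h\big(b_r(\theta)\theta\big)\,d\theta\lesssim r. \tag{4.4}$$
*Here $d\theta$ is surface measure on the unit sphere, or counting measure if $d=1$.*

**Why this matters.** If the codebook were fine on a ball of radius comparable to $r$ at distance $r$, the left side of (4.4) would have order $r^2$. So the codebook is coarse far away, and Proposition 4.3 carries this coarseness inward.

## 5 Student-t Mixtures: A Complete Classification

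**Corollary 5.1 (Classification).** *Let $P=\sum_{i=1}^m\pi_i\,t_{\nu_i}(\mu_i,\Sigma_i)$ on $\mathbb R^d$, with $\pi_i>0$, $\nu_i>1$ and $\Sigma_i$ positive definite. Put $\nu_*=\min_i\nu_i$.*

1. *If $\nu_*<2$, or if $\nu_*=2$ and no $\nu_i$ lies in $(2,3)$, then $K(P)<\infty$.*
2. *Otherwise, a globally optimal codebook of every size exists.*

Equal degrees of freedom give (1.1). With unequal degrees of freedom, variance no longer determines the answer. A $t_2$ law has finite capacity. Adding a $t_{5/2}$ component of arbitrarily small weight leaves the variance infinite but creates optimal codebooks of every size. Adding a $t_3$ component does not.

Finite capacity can be much larger than the number of components. Consider, on the line,
$$P_a=\tfrac12t_\nu(-a,s^2)+\tfrac12t_\nu(a,s^2).$$

**Theorem 5.2 (Capacity and separation).** *For $1<\nu<2$ and $a\ge s$,*
$$K(P_a)\asymp_\nu(a/s)^{(2-\nu)/3}. \tag{5.1}$$
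*The upper bound holds for all centroidal codebooks.*

**Mechanism.** The two components hold the extreme centers in place and trap the others between them. Gaps between trapped centers scale like $f^{-1/3}$, and gaps near the components cannot be much smaller than $s$. Integrating $f^{1/3}$ gives the exponent. Appendix D proves both results of this section.

## 6 Related Work and Positioning

**Quantization without a second moment.** The closest works are Anonymous (2027) and Blanchard, Jaffe & Zhivotovskiy (2025). The former gives sufficient conditions for local optimality. The latter study the same relative objective and show that its infimum can be attained, finite but unattained, or $-\infty$. Their explicit examples mostly have $d=1$ and $k=2$, with product extensions to $k=2^d$. Their nonexistence results concern global minimizers, whereas Theorem 3.1 excludes all local ones. Theorem 3.2 gives existence for all $k$ and $d$ in a class containing infinite-variance laws. Its finite-variance case is classical (Graf & Luschgy, 2000).

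**Geometry of Voronoi cells.** Bounds on the cells of globally optimal codebooks appear in Gruber (2004) and Graf, Luschgy & Pagès (2012). The standard comparison deletes a center and inserts one elsewhere, which local optimality does not permit. We use that comparison only for the lower bound in Theorem 5.2. Inequality (A.1) comes from a diagonal block of the Hessian computed by Pollard (1982). We derive it from the reassignment decomposition used by Anonymous (2027). The $f^{1/3}$ law is due to Panter & Dite (1951).

**Related thresholds and techniques.** György et al. (2003) ask whether optimal entropy-constrained quantizers have finitely many codewords. In that problem, light tails force finiteness. Our use of Lemma 4.2 follows the pattern of monotonicity arguments for minimal surfaces (Simon, 1983). Proposition 4.4 is a dilation argument in the spirit of Pohozaev (1965), and Appendix C uses the strict comparison with infinity familiar from Lions (1984).

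## 7 Discussion, Limitations, and Future Work

Under a regular heavy tail, relative quantization supports only finitely many codebook sizes. Beyond them, a radius constraint restores existence, but it is active however large the radius is.

The constant in Theorem 3.1 is very large and depends on the dimension. We do not determine the capacity of a single multivariate Student law, or the analogue of (5.1) for $d\ge2$. Theorems 3.1 and 3.2 leave open densities for which $|x|(\tau(x)-2)$ is unbounded above without tending to infinity. All results concern the population objective. We make no claim about empirical local minima or the trajectories of Lloyd's algorithm.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system.

## REPRODUCIBILITY STATEMENT

Appendices A–D contain the deferred proofs. None relies on numerical computation.

## A Proofs for the Local Geometry

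### A.1 Proof of Lemma 4.1

Write $V=V_z$, $p=P(V)$ and $\delta=\delta(z)$.

**First and second variation.** Move $z$ to $z+tv$, with $|v|=1$ and $t>0$. The risk changes by
$$-2t\big\langle v,\mathbb E[(X-z)\mathbf 1_V]\big\rangle+pt^2-\mathbb EG_t(X),$$
where $G_t\ge0$ is the gain from reassigning points to their new nearest centers. Local optimality forces the linear term to vanish for every $v$, so $C$ is centroidal. It then gives $\mathbb EG_t\le pt^2$ for small $t$.

Consider a facet of $V$ shared with a center $c$. Let $n$ be its outward normal and $l=|c-z|$, so that $l=2\langle y-z,n\rangle$ on the facet. For $y$ in its relative interior and $x=y+t\sigma n$,
$$|x-z-tv|^2-|x-c|^2=2t\big(l\sigma-\langle y-z,v\rangle\big)+O(t^2).$$
Hence $G_t(x)/t\to2|l\sigma-\langle y-z,v\rangle|$ when $\sigma$ is strictly between $0$ and $\langle y-z,v\rangle/l$. The integral of this limit over such $\sigma$ is $\langle y-z,v\rangle^2/l$.

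Apply Fatou's lemma on disjoint thin prisms over compact subsets of the facet interiors. Exhaust the facets, and sum over $v$ in an orthonormal basis. This gives
$$\int_{\partial V}\frac{|x-z|^2}{l}\,f\le dp. \tag{A.1}$$

**A quarter of the mass is near $z$.** Since $0\in C$, we have $|x-z|\le|x|$ on $V$. Thus $|x-z|\,|\nabla\log f|\le\Lambda$ on $V$. We apply the divergence theorem to two fields bounded by multiples of $|x-z|f$. This function is integrable, so a cutoff justifies both applications when $V$ is unbounded.

The field $(x-z)f$ gives $\int_{\partial V}lf\le2(d+\Lambda)p$. By (A.1) and Cauchy–Schwarz,
$$\int_{\partial V}|x-z|f\lesssim p. \tag{A.2}$$

Let $u$ be the unit vector from $z$ toward a nearest other center, and put $\xi=\langle x-z,u\rangle$. On $V$, the variable $\xi$ is at most $\delta/2$ and has conditional mean zero. Therefore $\mathbb E[|\xi|\mid V]\le\delta$ and $P(|\xi|<2\delta\mid V)\ge1/2$.

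Let $\bar\xi$ be $\xi$ clipped to $[-2\delta,2\delta]$. Almost everywhere on $V$,
$$\operatorname{div}\big(|x-z|\,\bar\xi f\,u\big)\ge|x-z|\mathbf 1_{\{|\xi|<2\delta\}}f-2\delta(1+\Lambda)f .$$
With (A.2), this yields $\int_V|x-z|\mathbf 1_{\{|\xi|<2\delta\}}f\lesssim\delta p$. By Markov's inequality, there is a constant $A\ge1$ such that $U=V\cap B(z,A\delta)$ has $P(U)\ge p/4$.

**Convexity bounds the whole cell.** Fix an integer $N>2^{d+2}e^{2\Lambda}$ and put $\kappa=6NA$. Suppose $\kappa\delta\le\omega(z)/2$ and $V\not\subseteq B(z,\kappa\delta)$. Then $V$ contains a point $y$ with $|y-z|=\kappa\delta$. The sets
$$\Big(1-\frac j{2N}\Big)U+\frac j{2N}\,y,\qquad j=1,\dots,N,$$
lie in $V\cap B(z,\omega(z)/2)$, and each has at least $2^{-d}$ times the volume of $U$. They are disjoint, since they lie in balls of radius $A\delta$ spaced $3A\delta$ apart. On $B(z,\omega(z)/2)$ the density varies by a factor at most $e^{2\Lambda}$. Hence $p\ge N2^{-d}e^{-2\Lambda}p/4>p$, a contradiction. $\square$

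### A.2 Proof of Lemma 4.2

Up to a null set, $\{w<t\}$ is a union of cells. By (4.1),
$$\int_{\{h<t\}}(w-h)f=\int\big(\mathbf 1_{\{w<t\}}-\mathbf 1_{\{h<t\}}\big)(h-w)f=D(t).$$
Positive level sets of $h$ are null, so $M'(t)=\int_{\{h<t\}}f$ and $\int_{\{h<t\}}hf=tM'-M$. The field $x(t-h)_+f$ is Lipschitz and compactly supported. Integrating its divergence gives
$$dM+\int(t-h)_+\langle x,\nabla f\rangle=\int_{\{h<t\}}(h+w)f=2(tM'-M)+D.\qquad\square$$

### A.3 Proof of Proposition 4.3

Move the origin to $z$, take $\omega(z)$ as the unit of length, and multiply the measure by a constant so that $f(0)=1$. Define $h$, $w$, $D$ and $\delta=\delta(z)$ in these coordinates. On $B(0,1/2)$ we have $f\asymp1$ and $|\nabla\log f|\le2\Lambda$, and the original weight $\omega$ is at least $1/2$ in the new unit. Set
$$r_0=\frac1{4\kappa},\qquad L=2\kappa+2,\qquad \sqrt T=\frac{r_0}{4L},\qquad \eta=\frac{\sqrt T}2,$$
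and assume $\delta<\eta$.

**Step 1: Quadratic bounds.** A center $c$ with $|c|\le r_0$ has $\delta(c)\le r_0$. Lemma 4.1 gives $V_c\subseteq B(c,\kappa\delta(c))$. If $\kappa\delta<|x|\le r_0/2$, it follows that $Y(x)\ne0$ and $|x|\le(\kappa+1)|Y(x)|$. Testing the maximum defining $h(2x)$ at $Y(x)$ also gives $h(2x)\ge2h(x)+w(x)\ge w(x)$. Consequently,
$$|x|^2/L^2\le h(x),\,w(x)\le4|x|^2\qquad\text{for }L\delta\le|x|\le r_0/2. \tag{A.3}$$
By convexity, $\{h<t\}\subseteq B(0,L\sqrt t)$ for $\delta^2\le t\le T$.

**Step 2: A bounded monotone quantity.** For these $t$, define
$$W(t)=\int\big[(t-h)_+-(t-|x|^2)_+\big]f .$$
The bracket lies between $0$ and $\min(t,\ell_C)$. It vanishes outside $B(0,L\sqrt t)$ and equals $\ell_C$ on $B(0,\sqrt t)$.

The same integration by parts shows that (4.2) holds with $h$ replaced by $|x|^2$ and $D$ by $0$. Subtracting the two identities gives
$$2tW'-(d+2)W\le-D+2\Lambda L\sqrt t\,W .$$
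Thus $\Theta(t)=e^{-2\Lambda L\sqrt t}\,t^{-1-d/2}W(t)$ satisfies
$$0\le\Theta\lesssim1,\qquad \Theta'\le-\tfrac12e^{-2\Lambda L\sqrt t}\,t^{-2-d/2}D .$$
Integrating the last inequality yields
$$\int_{\delta^2}^Tt^{-2-d/2}D(t)\,dt\lesssim1. \tag{A.4}$$
Since $\Theta$ is nonincreasing, Tonelli's theorem also gives
$$\Theta(T)\log\frac T{\delta^2}\le\int_{\delta^2}^T\Theta(t)\frac{dt}t\lesssim\int_{B(0,r_0/4)}\frac{\ell_C(x)}{\max(|x|,\delta)^{d+2}}\,dx. \tag{A.5}$$

**Step 3: Bounding the last integral.** Call a center $c$ *intermediate* if $2L\delta\le|c|\le\sqrt T/L$. By Step 1, a point of $B(0,r_0/4)$ outside the intermediate cells has $|x|\le L^2\delta$ or $|x|\ge\sqrt T/(2L)$. Since $\ell_C\le|x|^2$, these points contribute $O(1)$ to (A.5).

On an intermediate cell, $|c|/2\le|x|\le L|c|/2$. The cell lies in $B(c,\kappa\delta(c))$, so it contributes $O\big((\delta(c)/|c|)^{d+2}\big)$ to (A.5).

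By (A.3), both $h$ and $w$ lie in $[\delta^2,T]$ on this cell and are comparable to $|c|^2$. The cell's contribution to (A.4) is therefore at least a constant times
$$|c|^{-d-4}\int_{V_c}(h-w)^2\,dx\ge4|c|^{-d-4}\int_{B(c,\delta(c)/2)}\langle x-c,c\rangle^2\,dx\asymp\Big(\frac{\delta(c)}{|c|}\Big)^{d+2}.$$
Summing over intermediate cells, (A.4) shows that the right side of (A.5) is $O(1)$. Hence
$$\int_{B(0,\sqrt T)}\ell_C\,dx\lesssim W(T)\lesssim\frac1{\log(T/\delta^2)}.$$

Finally, let $|x|\le\eta$ and $m=\operatorname{dist}(x,C)\le\eta$. We have $\ell_C\ge m^2/4$ on $B(x,m/2)\subseteq B(0,\sqrt T)$. Thus $m^{d+2}\lesssim1/\log(\eta/\delta)$, which is (4.3). $\square$

## B Proof of Finite Capacity

### B.1 Proof of Proposition 4.4

Fix $\theta$. The function $t\mapsto h(t\theta)$ is convex and piecewise linear, and $-w(t\theta)$ is the intercept of a supporting line at $t$. Hence $w(t\theta)$ is nondecreasing for $t>0$. Away from finitely many break points,
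$$(h-w)\,t^{-3}=-\partial_t(h/t^2).$$
If $b=b_r(\theta)$ is finite, integration by parts along the ray gives
$$\int_b^\infty(h-w)f\,t^{d-1}dt=\frac{h(b\theta)F(b\theta)}{b^2}+\int_b^\infty\frac h{t^2}\,\partial_tF\,dt. \tag{B.1}$$
There is no term at infinity, because $h=O(t)$ and $F=O(t^{2-\tau_0})$.

For $t\ge r/2\ge\Lambda$, equations (2.1) and (2.2) give
$$\partial_tF\ge-\Lambda F/t^2,\qquad F(t\theta)\le F(r\theta/2)\,(2t/r)^{2-\tau_0}.$$
Since $0\le h\le t^2$, the last integral in (B.1) is at least
$$-\frac{2\Lambda F(r\theta/2)}{(\tau_0-1)r}.$$

Integrate (B.1) over the directions with $b<\infty$. The left side becomes $\int_{\{w\ge r^2\}}(h-w)f$, which is zero by (4.1). The first term on the right is nonnegative, so we may discard it where $b>2r$. For $d\ge2$, all values of $F$ on $\{r/2\le|x|\le2r\}$ are comparable by (2.1). This proves (4.4).

For $d=1$, the cell of each nonzero center lies in one half-line. The left side of (B.1) then vanishes for each direction separately, and the same argument applies on each half-line. $\square$

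### B.2 Proof of Theorem 3.1

Let $C$ be locally optimal with at least two centers. The first-variation argument in A.1 does not use $0\in C$, so $C$ is centroidal.

**Step 1: Choice of origin.** Assumption 2.2 gives $f\lesssim1$ on $B(0,\Lambda)$ and $f\lesssim|x|^{-d-\tau_0}$ outside it. By Jensen's inequality,
$$\min_{c\in C}|c|\le\mathbb E|Y(X)|\le\mathbb E|X|\lesssim1. \tag{B.2}$$
Translate a center of least norm to the origin. Assumption 2.2 persists, with $(1+\tau_0)/2$ in place of $\tau_0$ and a larger $\Lambda$ depending only on the original constants. Section 4 now applies.

**Step 2: Distant centers are separated.** Let $z\in C$, $r=|z|\ge2\Lambda$ and $\omega=\omega(z)\le2r$. Suppose that $\operatorname{dist}(\cdot,C)\le\eta\omega/8$ on $B(z,\eta\omega)$.

If $|\theta-z/r|\le\eta/2$, this ball contains the segment $\{t\theta:|t-r|\le\eta\omega/4\}$. We have $|Y|<r$ at its inner end and $|Y|>r$ at its outer end. Thus $b_r(\theta)\theta$ lies on the segment, where $h=|x|^2-\ell_C\ge r^2/2$. Proposition 4.4 gives $r^2\lesssim r$.

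The supposition therefore fails once $r$ exceeds a constant. By Proposition 4.3, there are constants $R,\varepsilon_0>0$ such that $\delta(z)\ge\varepsilon_0\omega(z)$ for all centers with $|z|\ge R$.

**Step 3: All centers are separated.** Suppose $\delta(z)\ge\varepsilon_j\omega(z)$ for all centers of norm at least $R-j\eta/2$. Put $\sigma=\min(\eta/16,\varepsilon_j/4)$. By Proposition 4.3, there is a constant $\varepsilon_{j+1}>0$ such that $\delta(z)<\varepsilon_{j+1}\omega(z)$ implies
$$\operatorname{dist}(\cdot,C)\le\sigma\omega(z)\quad\text{on }B(z,\eta\omega(z)). \tag{B.3}$$

Suppose such a center has $|z|\ge R-(j+1)\eta/2$, and write $\omega=\omega(z)$. Move radially outward from $z$ by $3\eta\omega/4$, in any direction if $z=0$. By (B.3), some center $z'$ lies within $\sigma\omega$ of the resulting point. Then $|z'|\ge|z|+\eta/2$, so $\delta(z')\ge\varepsilon_j\omega\ge4\sigma\omega$. A point at distance $2\sigma\omega$ from $z'$ lies in $B(z,\eta\omega)$ and is at distance $2\sigma\omega$ from $C$. This contradicts (B.3).

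After $\lceil2R/\eta\rceil$ steps, we obtain a constant $\varepsilon\in(0,1)$ with
$$\delta(z)\ge\varepsilon(1+|z|)\qquad\text{for all }z\in C. \tag{B.4}$$

**Step 4: Counting.** Partition the unit sphere into $O(1)$ sets of diameter at most $1/4$, and consider the cone over one of them. If it contains nonzero centers, let $c$ be one of largest norm $r$.

Suppose $r\ge2\Lambda$, and let $c'$ be a nonzero center in the same cone with $|c'|\le r/2$. For $|\theta-c/r|\le\varepsilon/4$, (B.4) gives $Y(r\theta)=c$, so $r/2\le b_r(\theta)\le r$. Also $\langle\theta,c'\rangle\ge\frac78|c'|$. Hence
$$h(b_r(\theta)\theta)\ge2b_r(\theta)\langle\theta,c'\rangle-|c'|^2\ge\tfrac38\,r|c'| .$$
Proposition 4.4 now gives $|c'|\lesssim1$.

Whatever the value of $r$, every center in the cone thus lies in a fixed ball or in $\{r/2\le|x|\le r\}$. By (B.4) and volume comparison, each of these sets contains $O(1)$ centers. Summing over the cones proves the theorem. $\square$

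## C Proof of the Existence Theorem

By (2.2), for every $H>0$ there is $t_H$ such that $\partial_t\log F(t\theta)\le-H/t^2$ for all $\theta$ and $t\ge t_H$. Thus $F$ is bounded and has radial limits $F_\infty(\theta)\ge0$, with
$$F(t\theta)\ge F_\infty(\theta)(1+H/t)\qquad(t\ge t_H). \tag{C.1}$$
Boundedness of $F$ gives $\mathbb E[|X|\mathbf 1_{\{|X|\ge r\}}]=O(1/r)$. In particular, $\mathcal R$ is finite and continuous.

**The gain from a distant center.** Put $g(c)=\mathbb E(|X|^2-|X-c|^2)_+$. For $|u|=1$,
$$g(ru)=\int(2\langle y,u\rangle-1)_+\,|y|^{-d-2}F(ry)\,dy .$$
Define $g_\infty(u)$ by replacing $F(ry)$ with $F_\infty(y/|y|)$. The integrands are dominated by a multiple of $|y|^{-d-1}\mathbf 1_{\{|y|\ge1/2\}}$. Hence $g_\infty$ is continuous, and $g(r_nu_n)\to g_\infty(u)$ whenever $r_n\to\infty$ and $u_n\to u$. Let $g_*=g_\infty(u_*)$ be its maximum. Then $\limsup_{|c|\to\infty}g(c)=g_*$.

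Let $C\subseteq B(0,\rho)$ and $|c|\ge2\rho$. Both $(\ell_C(x)-|x-c|^2)_+$ and $(|x|^2-|x-c|^2)_+$ vanish when $|x|<|c|/4$. They differ by at most $2\rho|x|+\rho^2$. Therefore
$$\mathcal R(C)-\mathcal R(C\cup\{c\})=g(c)+O_\rho(1/|c|). \tag{C.2}$$

**A finite location gains more than $g_*$.** Fix $C$. If $g_*=0$, any new center gains more than $g_*$, because $f>0$. If $g_*>0$, then (C.1) gives, for $r\ge2t_H$,
$$g(ru_*)\ge g_*+\frac{HJ}r,\qquad J=\int(2\langle y,u_*\rangle-1)_+|y|^{-d-3}F_\infty(y/|y|)\,dy>0 .$$
Choose $H$ so that $HJ$ exceeds the constant in (C.2), and then choose $r$ large. The gain from $ru_*$ exceeds $g_*$.

**Induction.** Let $m_k$ be the infimum of $\mathcal R$ over $k$-tuples. The mean attains $m_1$. Suppose $m_1,\dots,m_{k-1}$ are attained. The preceding paragraph gives
$$m_k<m_j-(k-j)g_*\qquad(1\le j<k). \tag{C.3}$$
Take a minimizing sequence of $k$-tuples. Along a subsequence, $j$ centers converge and the rest tend to infinity.

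If $j=0$, then $\mathbb E(\ell_C-|X|^2)_+\to\infty$ by Fatou's lemma. The negative part has expectation at most $\sum_{c\in C}g(c)=O(1)$. So $\mathcal R\to\infty$, which is impossible.

If $1\le j<k$, the joint gain from the escaping centers is at most the sum of their separate gains. Equation (C.2) gives $m_k\ge m_j-(k-j)g_*$, contradicting (C.3).

Thus $j=k$, and the limit attains $m_k$. Its centers are distinct because $m_k<m_{k-1}$. $\square$

## D Proofs for Student-t Mixtures

### D.1 Proof of Corollary 5.1

The component densities satisfy
$$\nabla\log f_i(x)=-\frac{(\nu_i+d)\,\Sigma_i^{-1}(x-\mu_i)}{\nu_i+(x-\mu_i)^\top\Sigma_i^{-1}(x-\mu_i)} .$$
This is $O(1/(1+|x|))$, and the local tail index of $f_i$ is $\nu_i+O(1/|x|)$. We have $\nabla\log f=\sum_iq_i\nabla\log f_i$, where the weights $q_i=\pi_if_i/f$ sum to one and satisfy $q_i\asymp|x|^{\nu_*-\nu_i}$ at infinity. Thus the gradient bound in (2.1) holds, and
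$$\tau(x)=\nu_*+\sum_i(\nu_i-\nu_*)q_i(x)+O(1/|x|).$$
In particular $\tau(x)\to\nu_*$. Theorem 3.1 applies if $\nu_*<2$, and Theorem 3.2 applies if $\nu_*>2$.

If $\nu_*=2$, each component with $\nu_i>2$ contributes a positive term of order $|x|^{3-\nu_i}$ to $|x|(\tau(x)-2)$. This quantity tends to infinity if some $\nu_i\in(2,3)$, and it is bounded otherwise. The same two theorems finish the proof. $\square$

### D.2 Proof of Theorem 5.2

Rescale so that $s=1$. Constants now depend only on $\nu$. Put $\beta=(2-\nu)/3$ and $\varrho(x)=1+\big||x|-a\big|$. Then
$$f^{1/3}\asymp\varrho^{\beta-1},\qquad |f'|\lesssim f/\varrho,\qquad |f''|\lesssim f/\varrho^2 .$$
For centers $c_1<\dots<c_k$ and $1\le j<k$, write
$$t_j=\frac{c_j+c_{j+1}}2,\qquad \alpha_j=\frac{c_{j+1}-c_j}2,\qquad \gamma_j=\alpha_jf(t_j)^{1/3}.$$

**Upper bound.** Let the codebook be centroidal, with $k\ge2$. We first show that $\gamma_j\gtrsim1$ for every $j$.

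Suppose $\gamma_j$ is below a small constant. Then $e_j=\alpha_j/\varrho(t_j)\asymp\gamma_j\varrho(t_j)^{-\beta}$ is small, so $f$ varies by a factor less than two on $[t_j,t_j+3\alpha_j]$. The centroid condition forces the cell of $c_{j+1}$ to end between $c_{j+1}+\alpha_j/2$ and $c_{j+1}+2\alpha_j$. In particular, $j+1<k$.

Let $\lambda=(\log f)'(c_{j+1})$. Taylor expansion of that centroid condition gives
$$\frac{\alpha_{j+1}^2-\alpha_j^2}2+\lambda\,\frac{\alpha_{j+1}^3+\alpha_j^3}3=O(\alpha_j^2e_j^2).$$
It follows that
$$\log\frac{\alpha_{j+1}}{\alpha_j}=-\tfrac23\lambda\alpha_j+O(e_j^2),\qquad \log\frac{f(t_{j+1})}{f(t_j)}=2\lambda\alpha_j+O(e_j^2).$$
The first-order terms cancel in $\gamma_{j+1}/\gamma_j$, so
$$\Big|\log\frac{\gamma_{j+1}}{\gamma_j}\Big|\lesssim e_j^2\lesssim\gamma_j\int_{t_j}^{t_{j+1}}\varrho^{-1-\beta}.$$
Now $\int_{\mathbb R}\varrho^{-1-\beta}\le4/\beta$. If some $\gamma_i$ were below a sufficiently small constant, induction would give $\gamma_j\le2\gamma_i$ and $j+1<k$ for every $j\ge i$. This is impossible, so $\gamma_j\gtrsim1$ for all $j$.

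Each interval $[c_j,c_{j+1}]$ therefore contains an interval around $t_j$ of length comparable to $\varrho(t_j)^{1-\beta}$ on which $\varrho\asymp\varrho(t_j)$. Hence
$$k-1\lesssim\int_{c_1}^{c_k}\varrho^{\beta-1}. \tag{D.1}$$

It remains to bound the extreme centers. As in (B.2), some center has absolute value at most $\mathbb E|X|\lesssim a$. If $c_k>\mathbb E|X|$, then $c_{k-1}\ge-\mathbb E|X|$, and
$$\mathbb E[X\mid X>t_{k-1}]=c_k\le2t_{k-1}+\mathbb E|X| .$$
As $t/a\to\infty$, the ratio $\mathbb E[X\mid X>t]/t$ tends to $\nu/(\nu-1)>2$, uniformly in $a\ge1$. Thus $t_{k-1}\lesssim a$ and $c_k\lesssim a$. By symmetry $-c_1\lesssim a$, and (D.1) gives $k\lesssim a^\beta$.

**Lower bound.** Let $k=\lfloor\epsilon a^\beta\rfloor$ for a small constant $\epsilon$. Since $K(P_a)\ge1$, it suffices to find a locally optimal codebook of size $k$ when $k\ge2$. In that case $a\ge(2/\epsilon)^{1/\beta}$.

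Minimize $\mathcal R$ over $[-a-1,a+1]^k$. The centers of a minimizer are distinct because $f>0$. We show that they are interior.

Some open subinterval of $[-a/2,a/2]$ of length $a/(k+1)$ contains no center. Inserting its midpoint gains at least a constant times
$$(a/k)^3a^{-\nu-1}\ge\epsilon^{-3}.$$
This gain can only increase if another center is deleted first. By minimality, deleting any center must cost $\gtrsim\epsilon^{-3}$.

Suppose $c_k=a+1$, and write $\alpha=\alpha_{k-1}$ and $t=a+1-\alpha$. Deleting $c_k$ costs $4\alpha\,\mathbb E(X-t)_+\lesssim\alpha(1+\alpha)$. So $\alpha$ is arbitrarily large when $\epsilon$ is small, and in particular $P_a(X>t)\ge1/4$. With $T_\nu$ a standard Student variable,
$$\mathbb E\big[(X-a)\mathbf 1_{\{X>t\}}\big]\le\tfrac12\mathbb E\big[T_\nu\mathbf 1_{\{T_\nu>1-\alpha\}}\big]+\tfrac12\mathbb E(T_\nu-2a)_+<\tfrac14$$
for sufficiently small $\epsilon$, because $\mathbb ET_\nu=0$. The centroid of the last cell then lies in $(t,a+1)$. Moving $c_k$ there lowers the risk, a contradiction.

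The left endpoint is excluded in the same way. The minimizer is interior, and hence locally optimal. $\square$
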